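# Universally Exact and Minimax-Optimal Negative Guidance of Diffusion Models with a Single Particle System

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative guidance steers a diffusion model away from an undesired condition. PU Steering, due to Takagi and Sugiyama, does so with a Sequential Monte Carlo sampler that trains a Positive–Unlabeled classifier on its own particles. Its exactness theorem is an iterated limit without a rate. It concerns a modified sampler with independent training particles and regularized proposals, and it needs a non-degenerate posterior in a totally bounded class. We prove exactness in the joint limit for a single particle system with unregularized proposals and adaptive resampling. With the squared loss, this holds for every measurable posterior. We also give a finite-sample error certificate that can be computed from the run. With a minimum-distance terminal fit over $2^H$ candidates that include the posterior, $N$ references and enough particles, the total variation error is of order $\pi(H/N)^{\min(\lambda,1)/2}$, where $\pi\le1/2$ is the class prior and $\lambda$ the avoidance strength. We show that no method can improve on this rate.

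## 1 Introduction

Negative guidance asks a pretrained diffusion model to avoid a condition $c$, such as a harmful concept or a protected style, while disturbing the rest of its output as little as possible. Let $P$ be the output law of the model, $P_+$ its law given $c$, and $\pi\in(0,1)$ the known prior of $c$. The posterior of $c$ is $\eta=\pi\,dP_+/dP\in[0,1]$. Takagi and Sugiyama [1] proposed the target

$$
\nu(dx)=Z^{-1}(1-\eta(x))^\lambda P(dx),\qquad\lambda>0. \tag{1}
$$

Since $\eta$ has mean $\pi$, the normalizer satisfies $Z\ge(1-\pi)^{\max(\lambda,1)}$.

Their sampler, PU Steering, runs Sequential Monte Carlo (SMC) with $M$ particles and learns $\eta$ along the way by Positive–Unlabeled (PU) learning. The particles train a classifier, which moves and resamples the particles, which then train the next classifier. The theorem of [1] cuts this loop by training on a second, independent system.

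We analyze the loop itself. The weights that map the particles back to $P$ satisfy an exponential inequality under every adaptive way of steering. Its variance term is the sum of the squared weights at the resampling times and at the end. The weights also have known expected total mass, so a deficit in that mass controls the error in the opposite direction.

**Our contributions.**

- We prove that the single-system sampler is asymptotically exact as $M,N\to\infty$ at any relative speed, with no assumption on $\eta$ (Theorem 1).
- We give a computable certificate and an explicit rate (Theorem 2, Corollary 3). The particle requirement is linear in the number of resamplings and in the cumulative $\chi^2$ cost of guidance, and has no other dependence on the number of steps.
- We prove a matching lower bound (Theorem 4). The optimal exponent changes at $\lambda=1$, because of posteriors that reach $1$, which [1] excludes.
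- We extend exactness and the rate to the score-based setting (Theorem 5).

## 2 Existing Guarantees

**PU Steering.** For bounded $\varphi$, the main theorem of [1] gives $\lim_{M',N\to\infty}\lim_{M\to\infty}\hat\nu\varphi=\nu\varphi$ almost surely. Here $\hat\nu$ is the output and $M'$ is the size of the independent training system. The theorem assumes a uniform law of large numbers for the positives, realizability, $\delta\le\eta\le1-\delta$, and total boundedness of the class in the supremum norm. Its proof clips the classifiers, fixes the tempering schedule, and mixes each proposal with the unguided kernel to bound the weights. In the score-based setting, the proof weights the positives using the true posterior.

**Adaptive SMC.** Beskos et al. [2] prove limit theorems for bounded potentials that depend continuously on a finite-dimensional statistic of the particles. Adaptive resampling for a fixed model is treated in [3, 4].

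**Finite-particle bounds for steering.** Golowich et al. [5] bound the total variation error of SMC for a given reward and value function. Strasman et al. [6] bound particle, score and discretization errors for given bounded potentials. In both, the guidance is fixed before the run.

**Learned tilts.** Block et al. [7] bound the error of a classifier-tilted model by the excess risk of the classifier. They train on labeled samples from both classes and have no particle approximation.

**Origin of our tools.** Products of factors linear in the importance weights, and the reflection $h\mapsto1-h$, are used in off-policy evaluation [8, 9, 10]. We carry these ideas through resampling. We also use the standard SMC martingale [11], the method of mixtures [12], minimum-distance selection [13, 14], and Assouad's method [15].

**Remaining gap.** None of these results covers a general classifier that is trained on the particles it steers, or determines how many references (1) requires.

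## 3 Method: Single-System PU Steering

We write $\mu h=\int h\,d\mu$, and $\|\cdot\|_1$ is the norm of $L^1(P)$. Classifiers and test functions take values in $[0,1]$. All selection rules are measurable. The normalization of a zero measure is taken to be an arbitrary probability measure.

### 3.1 Common Framework

The unguided sampler is a Markov chain on $\mathbb R^d$ with initial law $P_T$, kernels $K_t$ from time $t$ to $t-1$, and marginals $P_t$, so that $P_0=P$. For a diffusion model, $K_t(x,\cdot)=\mathcal N(\mu_\theta(x,t),\sigma_t^2I)$ with $\sigma_t>0$.

**Steered systems.** Draw $x^1,\dots,x^M$ i.i.d. from $P_T$, independently of the references, and set $w^j=1/M$. For $t=T,\dots,1$, perform two stages.

1. *Selection.* Choose a probability vector $q$ with $q_j>0$ whenever $w^j>0$, and decide whether to resample. If so, draw conditionally independent ancestors $I_1,\dots,I_M$ with $\sum_j\Pr(I_j=i)=Mq_i$, and replace $(x^j,w^j)$ by $(x^{I_j},\,w^{I_j}/(Mq_{I_j}))$.
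2. *Move.* Choose proposals $m^j\gg K_t(x^j,\cdot)$, and let $r^j=dK_t(x^j,\cdot)/dm^j$. Draw $y^j\sim m^j$ conditionally independently, and replace $(x^j,w^j)$ by $(y^j,\,w^jr^j(y^j))$.

Every choice may depend arbitrarily on the references and on the past of the whole system. Multinomial, stratified and residual resampling are all allowed.

**Output.** Let $\Gamma=\sum_jw^j\delta_{x^j}$ at time $0$, with mass $W=\Gamma1$ and normalization $\hat P=\Gamma/W$. Put $\omega_f=(1-f)^\lambda$. After fitting a terminal classifier $\hat f$ on these same particles, return

$$
\hat\nu\;\propto\;\omega_{\hat f}\,\hat P .
$$

The law of one generated sample, given the references, is $Q=\mathbb E[\hat\nu\mid\text{references}]$. Resampling once more from $\hat\nu$ does not change $Q$.

**PU Steering is a steered system.** Algorithm 1 of [1] carries two weights, $w_\emptyset$ and $w_q$. Its updates preserve the relation $w_q^j\propto w_\emptyset^j(1-f_t(x^j))^{\lambda_t}$, where $f_t$ and $\lambda_t$ are the current classifier and exponent. Up to a factor common to all particles, $w_\emptyset^j$ is our $w^j$, with $q_j\propto w_q^j$. Thus $f_t$ and $\lambda_t$ for $t\ge1$ enter only through $q$ and the proposals. Inexact training and adaptive tempering are therefore covered.

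### 3.2 Reference-Based Setting

Let $\hat P_+$ be the empirical measure of $N$ i.i.d. references from $P_+$. We consider two ways of choosing $\hat f$ from a class $\mathcal F$.

**Risk minimization.** As in [1], minimize the unbiased PU risk [16]. Up to a constant, it is

$$
\hat{\mathcal L}(f)=\hat P[a(f)]-\pi\hat P_+[b(f)] .
$$

The logistic loss has $a(f)=-\log(1-f)$ and $b(f)=\log\frac f{1-f}$. The squared loss has $a(f)=f^2$ and $b(f)=2f$.

**Minimum distance.** For finite $\mathcal F$, minimize

$$
D(f)=\max_{s\in\mathcal S}\bigl|\hat P(fs)-\pi\hat P_+s\bigr|,
\qquad \mathcal S=\{\operatorname{sign}(f'-f''):f',f''\in\mathcal F\}.
$$

This changes only the last fit of the run.

### 3.3 Score-Based Setting

Here $P_+$ is the terminal law of a conditional chain with the same initial law and kernels $K_t^c\ll K_t$. As in [1], we require $\pi P_+\le P$. Let $L^j$ be the product of the ratios $dK_t^c/dK_t$ along the ancestral path of particle $j$. The conditional weight computed in [1] is proportional to $w^jL^j$. We therefore take $\hat P_+\propto\sum_jw^jL^j\delta_{x^j}$ in the fits above.

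## 4 Theoretical Analysis

**Assumptions.** The following conditions concern the algorithm only. Their constants and envelopes do not depend on $M$, $N$ or the references.

- **(A1) Floor.** At every selection, $w^j\le Bq_j\sum_iw^i$ for all $j$.
- **(A2) Tight proposals.** There are deterministic measurable functions $\tau_u:\mathbb R^d\to[0,1]$, tending to $0$ pointwise as $u\to\infty$, such that $K_t(x^j,\{r^j>u\})\le\tau_u(x^j)$ at every move.
- **(A3) Effective sample size.** Resampling occurs at least whenever $1/\sum_jq_j^2<\alpha M$, where $\alpha\in(0,1]$.

Clipping the intermediate classifiers at $1-\delta$, as the proof in [1] does, gives (A1) with $B=\delta^{-\lambda}$. Alternatively, averaging $q$ with the normalized weights gives $B=2$. Neither restricts $\eta$ or $\hat f$.

Condition (A2) holds for every fixed proposal kernel that dominates $K_t$. It also holds for adaptive proposals $\mathcal N(\mu^{\rm prop},\sigma_t^2I)$ whenever $s=\|\mu^{\rm prop}-\mu_\theta\|/\sigma_t$ is at most $g(x)$, for some finite measurable $g$ of arbitrary growth. Indeed, $\log r\sim\mathcal N(s^2/2,s^2)$ under $K_t$, so $K_t(x,\{r>u\})\le(g(x)+g(x)^2/2)/\log u$ for $u>1$. Condition (A3) is the resampling rule of [1].

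**Reference-based setting.** The proofs, given in Appendix A, have three steps. **Step 1** bounds the error of $\hat\nu$ deterministically by the deviations of $\hat P$ and $\hat P_+$ over a finite class. **Step 2** controls these deviations for every steered system. **Step 3** combines the two, with no need for independence between $\hat f$ and the particles.

Let $f^{(1)},f^{(2)},\dots$ enumerate the $[0,1]$-valued finite rational combinations of indicators of dyadic cubes. For every $P$, this sequence is $L^2(P)$-dense among the $[0,1]$-valued measurable functions.

**Theorem 1 (Universal asymptotic exactness).** *Assume (A1) and (A2). Let $\hat f$ minimize $\hat{\mathcal L}$ over $\mathcal F$ up to a deterministic tolerance tending to zero, in either of two cases.*

*(a) The loss is squared, $\mathcal F=\{f^{(i)}:i\le\min(M,N)\}$, and $\eta$ is arbitrary.*

*(b) The loss is logistic, and $\mathcal F$ is a fixed class of $[\delta,1-\delta]$-valued functions, for some $\delta>0$, that contains $\eta$ and is totally bounded in the supremum norm.*

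*Then, as $\min(M,N)\to\infty$,*

$$
\sup_{0\le\varphi\le1}\mathbb E|\hat\nu\varphi-\nu\varphi|\to0
\qquad\text{and}\qquad \mathbb E\,\mathrm{TV}(Q,\nu)\to0 .
$$

*Suppose also that $\int(r^j)^4dm^j$ is bounded by a constant. Make one run for each $M$, using the first $N(M)\to\infty$ terms of one reference sequence. Then $\hat\nu\varphi\to\nu\varphi$ almost surely for each $\varphi$.*

Case (b) is the statistical setting of [1], now needed only at time $0$. Case (a) removes all four of its assumptions. The fourth-moment condition holds for the regularized proposals of [1], and for unregularized Gaussian proposals with bounded shifts.

For the finite-sample results we use three statistics of the run.

- $V$ is the total of $\sum_j(w^j)^2$, recorded just before each resampling and once at the end.
- $R$ is the number of resamplings.
- $\mathcal E$ is the sum over moves of the average of $\chi^2(K_t(x^j,\cdot)\,\|\,m^j)$, with averaging weights proportional to $(w^j)^2$.

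Define

$$
\kappa=\frac{B^2}{\alpha}\,\mathbb E[1+R+\mathcal E],
\qquad
\rho(u)=\begin{cases}\lambda u,&\lambda\ge1,\\ 2u+2\pi^{1-\lambda}u^\lambda,&\lambda<1.\end{cases}
$$

For example, a classifier-guidance shift of norm at most $G\sigma_t^2$ has $\chi^2\le e^{G^2\sigma_t^2}-1$. Hence $\mathcal E\le2G^2\sum_t\sigma_t^2$ when every $G\sigma_t\le1$. For a finite family $\Phi$ of test functions, write $\|\mu\|_\Phi=\max_{\varphi\in\Phi}|\mu\varphi|$.

**Theorem 2 (Certificate and rate).** *Let $|\mathcal F|,|\Phi|\le2^H$ with $H\ge1$. Let $\eta$ be arbitrary, and put $\mathrm{opt}=\min_{f\in\mathcal F}\|f-\eta\|_1$.*

*(a) Consider any steered system, without (A1)–(A3), and any data-dependent $\hat f\in\mathcal F$. For $\beta\in(0,1)$, put $\ell=\log(2^{3H+3}/\beta)$ and*

$$
\hat\Delta=(1-W)_++\sqrt{(V+1/M)\bigl(2\ell+\log(1+MV)\bigr)}. \tag{2}
$$

*With probability at least $1-\beta$,*

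$$
Z\,\|\hat\nu-\nu\|_\Phi\le\rho\Bigl(2\,\mathrm{opt}+D(\hat f)+2\hat\Delta+\pi\sqrt{2\ell/N}\Bigr)+\hat\Delta .
$$

*(b) Assume (A1) and (A3), and let $\hat f$ minimize $D$. For a universal constant $C$,*

$$
\max\bigl\{\mathbb E\|\hat\nu-\nu\|_\Phi,\ \mathbb E\,\mathrm{TV}(Q,\nu)\bigr\}
\le\frac CZ\,\rho\Bigl(\mathrm{opt}+\pi\sqrt{H/N}+\sqrt{\kappa H/M}\Bigr).
$$

Apart from the approximation error $\mathrm{opt}$, the right side of (a) is observable. An infinite class is handled by taking $\mathcal F$ to be a net. For linear probes, the original logistic fit already attains the parametric rate.

**Corollary 3 (Linear probes).** *Assume (A1) and (A3). Let $f_\vartheta=1/(1+e^{-\vartheta^\top\phi})$, where $\phi$ is a bounded finite-dimensional feature map with $P[\phi\phi^\top]\succ0$, and $\vartheta$ ranges over a compact convex set. Suppose $\eta$ belongs to this class and $\hat f$ minimizes the logistic risk over it. Then*

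$$
\mathbb E\,\mathrm{TV}(Q,\nu)\le C'\bigl(N^{-1/2}+\sqrt{\kappa/M}\bigr),
$$

*where $C'$ depends only on the class, $P[\phi\phi^\top]$, $\pi$ and $\lambda$.*

**Optimality.** Suppose $\mathrm{opt}=0$, $\pi\le1/2$, $H\le N$ and $M\ge\kappa N/\pi^2$. Then Theorem 2(b) gives an error of at most $C_\lambda\pi(H/N)^{\min(\lambda,1)/2}$. This is sharp in $\pi$, $H$ and $N$ simultaneously, even for methods with unlimited computation.

**Theorem 4 (Lower bounds).** *For each $\lambda>0$ there is $c_\lambda>0$ such that the following holds for all $\pi\le1/2$ and integers $H\ge1$.*

*(a) Let $P$ be non-atomic and $N\ge H$. There are $2^H$ posteriors $\mathcal F$, each of mean $\pi$, and $2^H$ indicators $\Phi$, such that every probability measure $\hat\mu$ computed from $P$ and $N$ references, possibly with randomization, satisfies*

$$
\max_{\eta\in\mathcal F}\mathbb E\,\mathrm{TV}(\hat\mu,\nu)\ \ge\ \max_{\eta\in\mathcal F}\mathbb E\|\hat\mu-\nu\|_\Phi\ \ge\ c_\lambda\,\pi\,(H/N)^{\min(\lambda,1)/2}.
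$$

*(b) Suppose instead that $P_+$ is known and $P$ is seen only through $M\ge H$ independent draws. Then the same bound holds with $M$ in place of $N$, with the maximum taken over $2^H$ pairs $(P,\eta)$.*

Part (a) applies to both $\hat\mu=Q$ and $\hat\mu=\hat\nu$.

**Extension to the score-based setting.** Below, $\mathbb E_P$ denotes expectation over a path of the unguided chain, and $L$ is the likelihood ratio of that path.

**Theorem 5.** *In the setting of Section 3.3, with $N:=M$, the two convergence statements in mean of Theorem 1 hold under the same assumptions. Its almost sure statement holds if, in addition, $\mathbb E_PL^{10}<\infty$. Theorem 2(b) holds with $\sqrt{H/N}$ replaced by*

$$
\inf_{J\ge1}\Bigl\{J\sqrt{\kappa H/M}+\mathbb E_P(L-J)_+\Bigr\}.
$$

One can also draw $N$ references directly from the conditional chain. Theorems 1 and 2 then apply with no condition on $L$.

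## 5 Limitations and Future Work

**Scope.** As in [1], the prior is known and the target is defined through the pretrained sampler, so score error is not addressed. We do not cover systematic resampling, or the shortcut of setting the proposal ratio to one. Both are used in the image experiments of [1].

**The terminal fit.** The optimal rate over general classes uses a minimum-distance search, which can be expensive. For risk minimization we prove consistency in the two cases of Theorem 1, and the parametric rate for linear probes.

**The particle term.** We do not claim that the dependence on $\lambda$ or $B$, or the dependence of the particle term on $\pi$, is optimal. Theorem 4(b) concerns independent draws, and does not apply to methods that inspect the score network. Our bounds limit what guidance can cost. They do not quantify how much a good proposal helps when $Z$ is small.

## 6 Conclusion

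Training the PU classifier on the particles that it steers preserves exactness. A single particle system with unregularized proposals converges to the avoidance target for every posterior, and its error can be certified up to the approximation error of the class. With a minimum-distance terminal fit and enough particles, it uses the references at the minimax rate.

## Appendix A: Proofs and Technical Details

For a deterministic class $\mathcal H$ of $n$ functions with values in $[0,1]$, let $\mathcal H^\pm=\mathcal H\cup(1-\mathcal H)$ and

$$
\Delta(\mathcal H)=\max_{h\in\mathcal H^\pm}|\Gamma h-Ph|,
\qquad
\Delta_+(\mathcal H)=\max_{h\in\mathcal H}|\hat P_+h-P_+h| .
$$

In the reference-based setting, Hoeffding's inequality and the sub-Gaussian maximal inequality give

$$
\Pr\bigl(\Delta_+>\sqrt{\ell/(2N)}\bigr)\le2ne^{-\ell},
\qquad
\mathbb E\Delta_+\le\sqrt{\log(2n)/(2N)} . \tag{3}
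$$

### A.1 Accuracy of the Terminal Fit

This subsection is deterministic.

**Lemma 6 (Normalization).** *Let $\mu$ and $\mu'\ne0$ be finite measures with normalizations $\bar\mu$ and $\bar\mu'$. Then*

$$
(\mu'1)\,|\bar\mu\varphi-\bar\mu'\varphi|\le\max_{g\in\{\varphi,1-\varphi\}}|\mu g-\mu'g| .
$$

*In particular, $|\hat Ph-Ph|\le\Delta(\mathcal H)$ for $h\in\mathcal H$. Moreover, with $g$ ranging over $\{\varphi,1-\varphi\}$,*

$$
Z|\hat\nu\varphi-\nu\varphi|
\le\max_g|\hat P(\omega_{\hat f}g)-P(\omega_\eta g)|
\le\rho(\|\hat f-\eta\|_1)+\max_g|(\hat P-P)(\omega_{\hat f}g)| . \tag{4}
$$

*Proof.* Put $u=\bar\mu\varphi\in[0,1]$. The function $\varphi-u=(1-u)\varphi-u(1-\varphi)$ has $\mu$-integral $0$ and $\mu'$-integral $(\mu'1)(\bar\mu'\varphi-u)$. Subtracting proves the first claim. Apply it to the pairs $(\Gamma,P)$ and $(\omega_{\hat f}\hat P,\omega_\eta P)$.

It remains to show that $\|\omega_f-\omega_\eta\|_1\le\rho(\|f-\eta\|_1)$. For $\lambda\ge1$, the map $z\mapsto z^\lambda$ is $\lambda$-Lipschitz on $[0,1]$. Let $\lambda<1$. On $\{\eta\le1/2\}$, the inequality $|z^\lambda-1|\le|z-1|$ at $z=(1-f)/(1-\eta)$ gives $|\omega_f-\omega_\eta|\le2|f-\eta|$. The set $\{\eta>1/2\}$ has mass at most $2\pi$, and $|\omega_f-\omega_\eta|\le|f-\eta|^\lambda$. By Hölder's inequality, this set contributes at most $(2\pi)^{1-\lambda}\|f-\eta\|_1^\lambda$. ∎

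Let $\mathcal L(f)=P[a(f)-\eta\,b(f)]$ be the population risk. In both cases of Theorem 1, there is a constant $\Lambda$ such that $a$ and $b$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz on the range of the class.

**Lemma 7 (Risk minimization).** *Let $\mathcal F_\varepsilon\subset\mathcal F$ be a finite $\varepsilon$-net in the supremum norm, and let $\hat f$ minimize $\hat{\mathcal L}$ within $\varepsilon'$. Take $\Delta$ and $\Delta_+$ over the functions $(\Lambda+a(f))/(2\Lambda)$ and $(\Lambda+b(f))/(2\Lambda)$ for $f\in\mathcal F_\varepsilon$. Then*

$$
\|\hat f-\eta\|_1^2\le\inf_{\mathcal F}\mathcal L-\mathcal L(\eta)+\varepsilon'+8\Lambda\varepsilon+4\Lambda(\Delta+\Delta_+).
$$

*Proof.* The excess risk $\mathcal L(f)-\mathcal L(\eta)$ equals $P(f-\eta)^2$ for the squared loss, and $P[\mathrm{KL}(\mathrm{Bern}(\eta)\|\mathrm{Bern}(f))]$ for the logistic loss. By the inequalities of Pinsker and Jensen, both are at least $\|f-\eta\|_1^2$. Passing to the net gives

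$$
\sup_{\mathcal F}|\hat{\mathcal L}-\mathcal L|\le4\Lambda\varepsilon+2\Lambda(\Delta+\Delta_+).
$$

Finally, $\mathcal L(\hat f)\le\inf_{\mathcal F}\mathcal L+\varepsilon'+2\sup_{\mathcal F}|\hat{\mathcal L}-\mathcal L|$. ∎

**Lemma 8 (Minimum distance).** *Let $\mathcal A$ consist of the sets $\{f'>f''\}$ for $f',f''\in\mathcal F$, and put*

$$
\mathrm{err}=2\Delta(\{f1_A:f\in\mathcal F,A\in\mathcal A\})+2\pi\Delta_+(\{1_A:A\in\mathcal A\}).
$$

*Every $f\in\mathcal F$ satisfies $\|f-\eta\|_1\le2\,\mathrm{opt}+D(f)+\mathrm{err}$. Moreover, $\min_{\mathcal F}D\le\mathrm{opt}+\mathrm{err}$.*

*Proof.* Let $D_0(f)=\max_{s\in\mathcal S}|P((f-\eta)s)|$, which is at most $\|f-\eta\|_1$. Each $s$ is a difference of two indicators from $\mathcal A$, and $\pi P_+s=P(\eta s)$. Hence $|D-D_0|\le\mathrm{err}$ on $\mathcal F$. Let $f^*$ attain $\mathrm{opt}$. Then $D(f^*)\le\mathrm{opt}+\mathrm{err}$. With $s=\operatorname{sign}(f-f^*)$,

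$$
\|f-f^*\|_1=P((f-f^*)s)\le D_0(f)+D_0(f^*)\le D(f)+\mathrm{err}+\mathrm{opt}.
$$

The triangle inequality finishes the proof. ∎

### A.2 Uniform Convergence of a Steered System

Number the stages $k=0,\dots,2T$, with stage $0$ the initialization. Let $\Gamma_k=\sum_jw_k^j\delta_{x_k^j}$ and $W_k=\Gamma_k1$. The expectation $\mathbb E_k$ conditions on the references, on the stages up to $k$, and on the choices made for stage $k+1$. Everything in this subsection also holds conditionally on the references, with the conditional version of $\kappa$.

For a terminal function $h$, let $h_k(x)$ be the mean of $h(x_0)$ under the unguided chain, started at $x$ from the diffusion time reached after stage $k$. The definitions of the two stages give

$$
\mathbb E_{k-1}[\Gamma_kh_k]=\Gamma_{k-1}h_{k-1}. \tag{5}
$$

At a move, this identity holds for each particle separately. In particular, $W_k$ is a martingale with mean $1$. The same argument shows that $\mathbb E\Gamma_k$ is the unguided marginal at the corresponding time.

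Let $\mathcal W_k$ list the weights after stage $k$, together with the weights held just before each resampling so far. Define

$$
\psi(z)=z-\log(1+z),\qquad
\Psi_k(\theta)=\sum_{w\in\mathcal W_k}\psi(\theta w),\qquad
V_k=\sum_{w\in\mathcal W_k}w^2 .
$$

On $[0,\infty)$, the function $\psi$ is increasing and satisfies $0\le\psi(z)\le\min(z,z^2/2)$. Hence $\Psi_k(\theta)\le\theta^2V_k/2$. Put $\xi_k(h)=\Gamma_kh_k-Ph$. We omit the index when $k=2T$.

**Lemma 9 (Exponential inequality).** *For every steered system, every $h$ with values in $[0,1]$, every $\theta>0$ and every stopping time $\zeta\le2T$,*

$$
\mathbb E\exp\bigl(\theta\,\xi_\zeta(h)-\Psi_\zeta(\theta)\bigr)\le1 .
$$

*Consequently, for any $n$ such functions,*

$$
\mathbb E\bigl(\max_h\xi_\zeta(h)\bigr)_+\le\inf_{\theta>0}\frac{\log(1+n)+\mathbb E\Psi_\zeta(\theta)}\theta\le\sqrt{2\log(1+n)\,\mathbb EV_\zeta}. \tag{6}
$$

*Proof.* Let $\Pi_k=\prod_j\bigl(1+\theta w_k^jh_k(x_k^j)\bigr)$. Since $e^z=(1+z)e^{\psi(z)}$ and $0\le h_k\le1$,

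$$
e^{\theta\Gamma_kh_k}\le\Pi_k\exp\Bigl(\sum_j\psi(\theta w_k^j)\Bigr). \tag{7}
$$

At a move, the factors of $\Pi_k$ are conditionally independent, and each has its previous value as conditional mean. So $\mathbb E_{k-1}\Pi_k=\Pi_{k-1}$. A selection without resampling changes nothing. At a resampling, conditional independence, the bound $1+z\le e^z$, (5) and (7) give

$$
\mathbb E_{k-1}\Pi_k=\prod_j\bigl(1+\theta\,\mathbb E_{k-1}[w_k^jh_k(x_k^j)]\bigr)
\le e^{\theta\Gamma_{k-1}h_{k-1}}
\le\Pi_{k-1}\exp\Bigl(\sum_j\psi(\theta w_{k-1}^j)\Bigr).
$$

Let $A_k$ be the sum of these last exponents over the resamplings up to stage $k$. Then $\Pi_ke^{-A_k}$ is a nonnegative supermartingale, with initial mean $(1+\theta Ph/M)^M\le e^{\theta Ph}$. By (7), it dominates $\exp(\theta\Gamma_kh_k-\Psi_k(\theta))$. Optional stopping proves the first claim.

For $Y=\max_h\theta\xi_\zeta(h)-\Psi_\zeta(\theta)$, we obtain $\mathbb Ee^{Y_+}\le1+n$. Thus $\mathbb EY_+\le\log(1+n)$, which gives (6). ∎

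**Proposition 10 (Uniform deviations).** *Let $|\mathcal H|=n$ and $\Delta=\Delta(\mathcal H)$.*

*(a) For every steered system and every $\ell>0$, we have $\Pr(\Delta>\hat\Delta)\le2ne^{-\ell}$, with $\hat\Delta$ as in (2).*

*(b) Under (A1) and (A3), $\mathbb E\Delta\le15\sqrt{\kappa\log(3n)/M}$.*

*(c) Under (A1) and (A2), $\mathbb E\Delta\to0$ whenever $M\to\infty$ and $\log n=o(M)$. This is uniform over classes and over systems with the given $B$ and $\tau_u$.*

*(d) Under (A1) and the fourth-moment condition, $M^{1/8}\Delta\to0$ almost surely whenever $n=O(M)$.*

*Proof.* The identity $-\xi(h)=\xi(1-h)+1-W$ gives

$$
\Delta\le\max_{h\in\mathcal H^\pm}\xi(h)+(1-W)_+ . \tag{8}
$$

**Part (a).** Lemma 9 gives $\mathbb Ee^{\theta\xi(h)-\theta^2V/2}\le1$. Average over $\theta=\sqrt M|G|$, where $G$ is an independent standard normal variable, and write $\bar V=V+1/M$. Completing the square shows that the average is

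$$
\frac{2F\bigl(\xi(h)/\sqrt{\bar V}\bigr)}{\sqrt{1+MV}}\exp\Bigl(\frac{\xi(h)^2}{2\bar V}\Bigr),
$$

where $F$ is the standard normal distribution function. By Markov's inequality, this exceeds $e^\ell$ with probability at most $e^{-\ell}$. Otherwise, since $2F\ge1$ on $[0,\infty)$, we have $\xi(h)\le\sqrt{\bar V(2\ell+\log(1+MV))}$. Take a union bound over $\mathcal H^\pm$ and use (8).

**Part (b).** We may assume $\kappa<\infty$. Let $\zeta$ be the first $k$ with $W_k>2$, or $2T$ if there is none. Put $S_k=\sum_j(w_k^j)^2$ and $s_*=4B^2/(\alpha M)$. Summing (A1) over $j$ shows that $B\ge1$, so $V_0=1/M\le s_*$.

Consider a selection $k\le\zeta$, for which $W_{k-1}\le2$. If it resamples, (A1) gives $w_k^j\le2B/M$, and hence $V_k-V_{k-1}=S_k\le s_*$. If it does not, then $V_k=V_{k-1}$, and (A1) and (A3) give $S_k\le4B^2\sum_jq_j^2\le s_*$.

Every move $k\le\zeta$ therefore starts with $S_{k-1}\le s_*$. It satisfies

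$$
\mathbb E_{k-1}[V_k-V_{k-1}]=\sum_j(w_{k-1}^j)^2\,\chi^2\bigl(K_t(x_{k-1}^j,\cdot)\,\|\,m^j\bigr),
$$

which is at most $s_*$ times the contribution of this move to $\mathcal E$. Summing over stages gives

$$
\mathbb EV_\zeta\le s_*\,\mathbb E[1+R+\mathcal E]=4\kappa/M .
$$

On $\{W_\zeta\le2\}$ we have $\zeta=2T$, and we use (8). On the complement we use $\Delta\le1+W$, together with

$$
\mathbb E[(1+W)1\{W_\zeta>2\}]=\mathbb E[(1+W_\zeta)1\{W_\zeta>2\}]\le3\,\mathbb E(W_\zeta-1)_+ .
$$

Since $\mathbb EW_\zeta=1$, we also have $\mathbb E(1-W_\zeta)_+=\mathbb E(W_\zeta-1)_+=\mathbb E\,\xi_\zeta(1)_+$. Therefore, by (6),

$$
\mathbb E\Delta\le\mathbb E\bigl(\max_{\mathcal H^\pm}\xi_\zeta\bigr)_++4\,\mathbb E\,\xi_\zeta(1)_+\le5\sqrt{8\kappa\log(3n)/M}.
$$

**Part (c).** Let $U_k(u)$ be the supremum of $\mathbb E\sum_jw_k^j1\{Mw_k^j>u\}$ over all $M$ and all systems with the given $B$ and $\tau_u$. We show by induction on $k$ that $U_k(u)\to0$ as $u\to\infty$. First, $U_0(u)=0$ for $u\ge1$.

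At a move from time $t$, the event $Mwr>u^2$ requires $Mw>u$ or $r>u$. By (A2) and $\mathbb E\Gamma_{k-1}=P_t$,

$$
U_k(u^2)\le U_{k-1}(u)+P_t\tau_u .
$$

The last term tends to $0$ by dominated convergence.

At a resampling, $Mw_k^j\le BW_{k-1}$. The conditional mean of the sum defining $U_k(u)$ is thus at most $W_{k-1}1\{W_{k-1}>u/B\}$. For every $s>0$,

$$
W_{k-1}1\{W_{k-1}>2s\}\le2(W_{k-1}-s)_+\le2\sum_jw_{k-1}^j1\{Mw_{k-1}^j>s\}.
$$

Adding the case of no resampling gives $U_k(u)\le U_{k-1}(u)+2U_{k-1}(u/(2B))$. This completes the induction.

Now take $\theta=M/u^2$, so that $\psi(\theta w)/\theta\le w/u+w1\{Mw>u\}$. By (6), (8) and $\mathbb E(1-W)_+=\mathbb E\,\xi(1)_+$,

$$
\mathbb E\Delta\le\frac{2u^2\log(3n)}M+2\sum_{k=0}^{2T}\Bigl(\frac1u+U_k(u)\Bigr).
$$

Let $M\to\infty$ and then $u\to\infty$.

**Part (d).** Let $c_k=\max_j\mathbb E(Mw_k^j)^4$. Jensen's inequality gives $\mathbb EW_k^4\le c_k$. A move multiplies $c_k$ by at most a constant. At a selection, $Mw_k^j\le\max(Mw_{k-1}^j,BW_{k-1})$, so $c_k\le(1+B^4)c_{k-1}$. Thus $c_k=O(1)$ as $M\to\infty$.

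Since $V\le\sum_kS_k$, it follows that $\mathbb EV^2=O(M^{-2})$. Each increment $W_k-W_{k-1}$ is a sum of $M$ conditionally independent centered variables with fourth moments $O(M^{-4})$. Its own fourth moment is at most $3M$ times the sum of theirs. Hence $\mathbb E(W-1)^4=O(M^{-2})$.

Fix $\varepsilon>0$, and put $z=\varepsilon M^{-1/8}$ and $\theta=M^{1/4}$. Lemma 9 and Markov's inequality give

$$
\Pr\bigl(\max_{\mathcal H^\pm}\xi>\theta V/2+z\bigr)\le2ne^{-\varepsilon M^{1/8}},
$$

$$
\Pr(\theta V>z)=O(M^{-5/4}),\qquad
\Pr(|W-1|>z)=O(M^{-3/2}).
$$

All three bounds are summable in $M$. The claim follows from (8) and the Borel–Cantelli lemma, however the runs are coupled. ∎

### A.3 Exactness and Rates in the Reference-Based Setting

We use the bound

$$
\mathrm{TV}(Q,\nu)\le\sup_{0\le\varphi\le1}\mathbb E\bigl[|\hat\nu\varphi-\nu\varphi|\,\big|\,\text{references}\bigr]. \tag{9}
$$

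The bounds of Proposition 10 depend on $\mathcal H$ only through its size, so they are uniform in $\varphi$. The function $\rho$ is increasing and concave. It satisfies $\rho(u)\ge u$, and $\rho(cu)\le c\rho(u)$ for $c\ge1$.

**Proof of Theorem 1.** In case (a), take $\varepsilon=0$ and $\mathcal F_\varepsilon=\mathcal F$. The approximation error $\mathrm{app}=\inf_{\mathcal F}\mathcal L-\mathcal L(\eta)$ tends to $0$ by density. In case (b), $\mathrm{app}=0$, and we fix a finite $\varepsilon$-net.

Enlarge the class defining $\Delta$ in Lemma 7 by $\omega_f\varphi$ and $\omega_f(1-\varphi)$ for $f\in\mathcal F_\varepsilon$. Its size is then at most $4|\mathcal F_\varepsilon|=O(M)$. Replacing $\hat f$ by a nearest net point changes $\omega_{\hat f}$ uniformly by at most $\max(\lambda\varepsilon,\varepsilon^\lambda)$. So (4) and Lemma 7 give

$$
Z|\hat\nu\varphi-\nu\varphi|\le\rho\Bigl(\sqrt{\mathrm{app}+\varepsilon'+8\Lambda\varepsilon+4\Lambda(\Delta+\Delta_+)}\Bigr)+\Delta+2\max(\lambda\varepsilon,\varepsilon^\lambda). \tag{10}
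$$

By Proposition 10(c), the conditional mean of $\Delta$ tends to $0$ uniformly in $\varphi$ and in the references. By (3), $\mathbb E\Delta_+\to0$. Apply Jensen's inequality to (10) and use (9). In case (b), finish by letting $\varepsilon\downarrow0$. This proves both statements in mean.

For the almost sure statement, Proposition 10(d) gives $\Delta\to0$. The class defining $\Delta_+$ is contained in a class of size $O(N)$ that depends only on $N$. So (3) and the Borel–Cantelli lemma, applied along $N$, give $\Delta_+\to0$. Use (10) again, in case (b) along a sequence $\varepsilon\downarrow0$. ∎

**Proof of Theorem 2.** Take $\Delta$ over the functions $f1_A$, $\omega_f\varphi$ and $\omega_f(1-\varphi)$, for $f\in\mathcal F$, $A\in\mathcal A$ and $\varphi\in\Phi$. There are at most $2^{3H}+2^{2H+1}\le2^{3H+1}$ of them. Take $\Delta_+$ over the at most $2^{2H}$ indicators from $\mathcal A$. By (4) and Lemma 8,

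$$
Z\|\hat\nu-\nu\|_\Phi\le\rho\bigl(2\,\mathrm{opt}+D(\hat f)+2\Delta+2\pi\Delta_+\bigr)+\Delta .
$$

By Proposition 10(a) and (3), the bounds $\Delta\le\hat\Delta$ and $\Delta_+\le\sqrt{\ell/(2N)}$ each fail with probability at most $\beta/2$. This proves (a).

If $\hat f$ minimizes $D$, the right side is at most $\rho(3\,\mathrm{opt}+4\Delta+4\pi\Delta_+)+\Delta$. Condition on the references, and apply Jensen's inequality and Proposition 10(b). The resulting bound does not depend on $\Phi$, so by (9) it also bounds $Z\,\mathrm{TV}(Q,\nu)$. Averaging over the references, with Jensen's inequality and (3), proves (b). ∎

**Proof of Corollary 3.** Write $\eta=f_{\vartheta^*}$. Take $\Delta$ over $\omega_\eta\varphi$, $\omega_\eta(1-\varphi)$, and the entries of $\eta\phi$ and $\phi\phi^\top$, affinely rescaled to $[0,1]$. Take $\Delta_+$ over the rescaled entries of $\phi$. We have

$$
\nabla\hat{\mathcal L}(\vartheta^*)=(\hat P-P)(\eta\phi)-\pi(\hat P_+-P_+)\phi,
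\qquad
\nabla^2\hat{\mathcal L}(\vartheta)=\hat P[f_\vartheta(1-f_\vartheta)\phi\phi^\top].
$$

The logits are uniformly bounded. So there are constants $c_0,c_1>0$ such that $\hat{\mathcal L}$ is $c_1$-strongly convex on the parameter set whenever $\Delta\le c_0$. In that case, $\hat{\mathcal L}(\hat\vartheta)\le\hat{\mathcal L}(\vartheta^*)$ implies

$$
\|\hat\vartheta-\vartheta^*\|\le2\|\nabla\hat{\mathcal L}(\vartheta^*)\|/c_1=O(\Delta+\Delta_+).
$$

If $\Delta>c_0$, the same order holds because the parameter set is bounded. The map $\vartheta\mapsto\omega_{f_\vartheta}$ is Lipschitz in the supremum norm. The first inequality of (4) therefore gives $Z|\hat\nu\varphi-\nu\varphi|=O(\Delta+\Delta_+)$. Conclude with (3), (9) and Proposition 10(b). ∎

### A.4 Extension to the Score-Based Setting

**Proof of Theorem 5.** Append the running likelihood ratio to the state. Its update is a function of the old state and the new position, so the ratios $r^j$ are unchanged. The particles thus form a steered system for the enlarged chain, with the same $B$, $\tau_u$, $\alpha$ and $\kappa$. Let $\bar\Gamma$ be its terminal measure. The positive measure $\hat P_+$ is the normalization of $h\mapsto\bar\Gamma(Lh)$, and $\mathbb E_P[Lh(x_0)]=P_+h$.

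Split $L=\min(L,J)+(L-J)_+$. Let $\bar\Delta$ be the deviation of the enlarged system over the functions $h\min(L,J)/J$ for $h\in\mathcal H^\pm$. Lemma 6 gives

$$
\Delta_+(\mathcal H)\le J\bar\Delta+\bar\Gamma[(L-J)_+]+\mathbb E_P(L-J)_+ . \tag{11}
$$

By (5), the last two terms have the same mean. Therefore

$$
\mathbb E\Delta_+\le J\,\mathbb E\bar\Delta+2\,\mathbb E_P(L-J)_+ .
$$

Use this in place of (3) in Section A.3. Proposition 10(b) gives the stated rate. Proposition 10(c), followed by $J\to\infty$, gives convergence in mean, because $\mathbb E_PL=1$.

For almost sure convergence, take $J=M^{1/8}$. Then $J\bar\Delta\to0$ by Proposition 10(d). The other terms of (11) are nonnegative and have mean at most $M^{-9/8}\,\mathbb E_PL^{10}$. This is summable, so they also tend to $0$ almost surely. Now apply (10). ∎

### A.5 Lower Bounds

**Proof of Theorem 4.** Let $n=N$ in part (a) and $n=M$ in part (b), and set $\varepsilon=\frac12\sqrt{H/n}\le\frac12$. Let $v=1$ if $\lambda<1$, and $v=3/4$ otherwise.

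**Step 1: The posteriors.** Take disjoint cells $A_i^+,A_i^-$ for $i=1,\dots,H$. For $\sigma\in\{+,-\}^H$, let $\eta_\sigma$ equal $v(1-\varepsilon)$ on $A_i^{\sigma_i}$, equal $v$ on $A_i^{-\sigma_i}$, and vanish elsewhere. Within each pair, the two values of $(1-\eta_\sigma)^\lambda$ differ by

$$
g=(1-v+v\varepsilon)^\lambda-(1-v)^\lambda .
$$

We have $g=\varepsilon^\lambda$ if $\lambda<1$. If $\lambda\ge1$, convexity gives $g\ge3\lambda4^{-\lambda}\varepsilon$.

**Step 2: The laws.** In part (a), choose each cell to have $P$-mass $\pi/(Hv(2-\varepsilon))$. This is possible because $P$ is non-atomic and the total is at most $8/9$. Then $P\eta_\sigma=\pi$. Flipping one sign exchanges the $P_+$-masses $1/(H(2-\varepsilon))$ and $(1-\varepsilon)/(H(2-\varepsilon))$. The Kullback–Leibler divergence per reference is therefore

$$
\frac{\varepsilon}{H(2-\varepsilon)}\log\frac1{1-\varepsilon}\le\frac{4\varepsilon^2}{3H}.
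$$

In part (b), fix $P_+$ with mass $1/(2H)$ on each cell, and set $dP_\sigma=(\pi/\eta_\sigma)\,dP_+$ on the cells. This has total mass at most $3\pi/(2v)\le1$. Place the remaining mass outside the cells, in the same way for every $\sigma$. Flipping one sign gives a divergence per draw of

$$
\frac{\pi}{2Hv}\cdot\frac\varepsilon{1-\varepsilon}\log\frac1{1-\varepsilon}\le\frac{4\varepsilon^2}{3H}.
$$

In both parts, the laws of the whole sample under neighboring signs have divergence at most $1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$.

**Step 3: Reduction to testing.** In both parts, $Z\le1$ does not depend on $\sigma$. Every cell has base mass at least $\pi/(2H)$, and $A_i^{\sigma_i}$ is at least as heavy as its partner. Hence

$$
\nu_\sigma(A_i^+)-\nu_\sigma(A_i^-)=\sigma_iz,\qquad z\ge\frac{\pi g}{2H},
$$

where $z$ does not depend on $i$ or $\sigma$.

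Let $\Phi$ consist of the indicators of the $2^H$ unions that take one cell from each pair. Put $\hat z_i=\hat\mu(A_i^+)-\hat\mu(A_i^-)$. Comparing the union that maximizes $\hat\mu-\nu_\sigma$ with the one that minimizes it gives

$$
\|\hat\mu-\nu_\sigma\|_\Phi\ge\frac12\sum_i|\hat z_i-\sigma_iz| .
$$

If $\sigma$ and $\sigma'$ differ only at $i$, Step 2 gives

$$
\mathbb E_\sigma|\hat z_i-\sigma_iz|+\mathbb E_{\sigma'}|\hat z_i-\sigma_i'z|\ge2z\bigl(1-\tfrac12\bigr)=z .
$$

Averaging over $\sigma$ and summing over $i$, we obtain

$$
\max_\sigma\mathbb E_\sigma\|\hat\mu-\nu_\sigma\|_\Phi\ge\frac{Hz}4\ge\frac{\pi g}8 .
$$

The theorem follows, with $c_\lambda=1/16$ for $\lambda<1$ and $c_\lambda=3\lambda4^{-\lambda}/16$ for $\lambda\ge1$. ∎
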